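# Three Local Gradients Match Exact Consensus ADMM: Minimax Rates per Averaging Round for Smooth Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus ADMM alternates local subproblem solves with network-wide averaging, and its linearized variants replace each solve by a gradient evaluation. We determine exactly what this replacement costs. For smooth, strongly convex local costs with aggregate condition number $\kappa$, the best worst-case linear rate per averaging round with $K$ local gradient evaluations per round is

$$
\theta_1=1-\frac1{\sqrt\kappa},\qquad 
\theta_2=\frac{\sqrt{3\kappa+1}-2}{\sqrt{3\kappa+1}+1},\qquad 
\theta_K=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\quad(K\ge3).
$$

Exact local solves do not improve on $\theta_3$. Thus, for every $\kappa>1$, three gradients are as good as an exact solve, and two are not. The rates are attained by an algorithm with closed-form updates that runs on strongly connected digraphs and sends quantized values with a decreasing quantization level. The lower bounds cover all randomized protocols with oracle access to the costs and unrestricted messages. They require high dimension and that no node carries more than half of the total curvature range.

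## I. Introduction

In consensus optimization, the nodes of a network minimize the sum of their private cost functions. Many methods for this task have two layers. In the optimization layer each node works on its own cost, and in the communication layer the nodes average the results. The Alternating Direction Method of Multipliers (ADMM) [2] is the standard example. On a directed network with limited bandwidth, each average is itself a long computation, so the number of averaging rounds is a central measure of cost.

The designer must decide how much local work to do between averages. Exact ADMM solves a convex subproblem, whereas linearized ADMM evaluates one gradient. This paper finds the best worst-case rate for every gradient budget between these two choices.

**Existing Literature.** Consensus ADMM with exact solves was extended to digraphs in [3] and to quantized communication in [4]. Linearized and inexact variants appear in [5], [6]. Han, Du, Johansson and Rikos [1] combined linearization with the finite-time quantized averaging protocol of [7]. Their algorithm, DQLCA, converges linearly to a neighborhood of the optimum. It outperforms exact ADMM in their experiments, which raises the question of whether exact solves are needed at all. Nesterov momentum was added to the same communication layer in [8], and refinement of the quantizer removes the error floor in [9].

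The two extreme budgets are essentially understood. With one gradient per round, the nodes can simulate the triple momentum method [10] or its refinement [11]. These have rate $1-1/\sqrt\kappa$, which Drori and Taylor proved optimal for a single first-order oracle [12]. With exact solves and equal constants across nodes, fully over-relaxed ADMM has rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [13]. Lower bounds of this form for span-based methods follow from split quadratic chains [14].

Less is known between the extremes. Local-update methods reach $O(\sqrt\kappa\log(1/\epsilon))$ rounds using on the order of $\sqrt\kappa$ [15] or $\kappa^{1/4}$ [16] gradients per round. These bounds do not separate them from the best one-gradient method. A recent performance estimation study [17] finds that a particular gradient tracking method benefits from two local updates and no more. To our knowledge, the optimal rate was unknown for every fixed $K\ge2$. It was also unknown whether a budget independent of $\kappa$ can attain the rate of exact solves.

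**Contribution.** We answer both questions for the class of costs considered in [1].

**A.** We give an algorithm with rate $\theta_K$ for $K=1,2,3$ (Theorem 1). It makes one call to the quantized averaging protocol per round and assumes no similarity between the costs. For $K=3$ and exact averaging, the rate is preserved when a common constraint or regularizer is added (Theorem 4).

**B.** We prove matching lower bounds for all randomized oracle protocols, in high dimension and in the absence of a dominant node (Theorems 2 and 3). The main new ingredients of A and B are the two- and three-gradient updates and the hard instance for $K=2$.

## II. Notation and Background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^n$. The floor $\lfloor\cdot\rfloor$ acts componentwise, and $(t)_+=\max\{t,0\}$. For a closed proper convex function $f$, let $\operatorname{prox}_f(p)=\arg\min_x\{f(x)+\frac12\|x-p\|^2\}$.

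### A. Graph-Theoretic Notions

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$ and $N\ge2$. It is strongly connected if every node can reach every other along a directed path. Its diameter is denoted by $D$.

### B. Quantized Summation

We use the finite-time quantized average consensus protocol (FTQAC) of [7] through the following guarantee, recorded in [1, Lemma 2]. Suppose that $\mathcal G$ is strongly connected, $D$ is known, and the inputs are integer vectors. Then FTQAC stops in finite time with probability one, and all nodes obtain a common vector within $1$ of the average input in every coordinate.

This gives exact integer sums. If node $i$ holds $k_i\in\mathbb Z^n$ and submits $3Nk_i$, then dividing the output by $3$ and rounding recovers $\sum_ik_i$.

## III. Problem Formulation

### A. Consensus Optimization Problem

Node $i$ has a cost $f_i:\mathbb R^n\to\mathbb R$. The nodes seek the solution $z^*$ of

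$$
\min_{x_i,z}\ \sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad x_i=z,\ \ i\in\mathcal V. \tag{1}
$$

### B. Protocols with a Local Budget

A *$K$-protocol* proceeds in rounds. In each round, node $i$ makes at most $K$ adaptive queries $p\mapsto(f_i(p),\nabla f_i(p))$. The nodes then exchange any information they wish. After $T$ rounds they output a point $z$. Shared randomness and arbitrary measurable update rules are allowed.

An *$\infty$-protocol* may instead make $Q$ exact solves per node and round. An exact solve takes $p\in\mathbb R^n$ and $\tau\ge0$, and returns $x=\operatorname{prox}_{\tau f_i}(p)$, $f_i(x)$ and $\nabla f_i(x)$. The case $\tau=0$ is a gradient query. The number $Q$ is arbitrary, but is fixed before the dimension is chosen.

For fixed constants $\mu_i,L_i$ in Assumption 2 below, the minimax error is

$$
\varepsilon_K(T)=\sup_n\ \inf_{K\text{-protocols}}\ \sup_{(f_i):\,z^*\ne0}\ \frac{\mathbb E\|z-z^*\|}{\|z^*\|}.
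$$

### Assumptions

**Assumption 1.** *The digraph is strongly connected. Node $i$ knows $D$, $N$, the quantization levels, its own constants $\mu_i,L_i$, and the sums $\mu=\sum_i\mu_i$ and $L=\sum_iL_i$.*

**Assumption 2.** *Each $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient, where $0<\mu_i<L_i$.*

We set

$$
\kappa=\frac L\mu,\qquad q=\frac1\kappa,\qquad\sigma=\sqrt q,\qquad\pi_i=\frac{L_i-\mu_i}{L-\mu}.
$$

The weight $\pi_i$ is node $i$'s share of the total curvature range.

**Assumption 3.** *No node is dominant: $\pi_i\le1/2$ for all $i$.*

Assumption 1 is used to implement the algorithm. Assumption 3 is used only for the lower bounds, and it holds whenever all nodes have the same constants.

## IV. Overview of Exact and Linearized Consensus ADMM

### A. Exact Consensus ADMM

With penalty $\rho>0$, consensus ADMM performs

$$
x_i^+=\operatorname{prox}_{f_i/\rho}\Big(z-\frac{\lambda_i}\rho\Big),\quad 
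z^+=\frac1N\sum_i\Big(x_i^++\frac{\lambda_i}\rho\Big),\quad
\lambda_i^+=\lambda_i+\rho(x_i^+-z^+).
$$

For equal constants, the rate in [13] uses over-relaxation and $\rho=\sqrt{\mu_iL_i}$. The subproblem then has condition number $\sqrt\kappa$, so an accelerated inner solver spends on the order of $\kappa^{1/4}$ gradients per digit of accuracy.

### B. Linearized Consensus ADMM

DQLCA replaces the first update by $x_i^+=z-(\nabla f_i(z)+\lambda_i)/\rho$. The averaged vector becomes

$$
x_i^++\lambda_i/\rho=z-\nabla f_i(z)/\rho ,
$$

in which the dual variable has cancelled. Up to quantization, the iterates $z$ are therefore those of gradient descent, whose best worst-case rate with a constant step is $(\kappa-1)/(\kappa+1)$. Our algorithm uses the dual variable to position the local queries, and it carries a local state between rounds.

## V. Optimal Linearized Consensus with Quantized Communication

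Let $\theta_K$ be the unique root in $(0,1)$ of

$$
\kappa(1-\theta)^2=\begin{cases}1,&K=1,\\1+2\theta,&K=2,\\1+2\theta+\theta^2,&3\le K\le\infty.\end{cases}\tag{2}
$$

These roots are the rates in the abstract. Equation (2) shows that $\theta_1>\theta_2>\theta_3$.

### A. Algorithm Development

Define

$$
h_i(x)=\frac{f_i(x)-\frac{\mu_i}2\|x\|^2}{L_i-\mu_i},\qquad g_i=\nabla h_i .
$$

Each $h_i$ is convex and $1$-smooth. One evaluation of $g_i$ costs one gradient of $f_i$.

Fix $K\in\{1,2,3\}$ and write $\theta=\theta_K$. The algorithm is specified by a lower triangular $K\times K$ matrix $B$. For $K=1,2,3$, respectively,

$$
B=(1),\qquad B=\begin{pmatrix}\theta&0\\\theta&1\end{pmatrix},\qquad 
B=\begin{pmatrix}A_1&0&0\\t&1-\sigma&0\\-t&t&1\end{pmatrix},\tag{3}
$$

where in the last case $A_1=(1-\sigma)/(1+\sigma)^2$ and $t=A_1(1-\sigma-\sigma^2)$. In all cases, set

$$
A_0=\theta^2,\qquad A_j=B_{jj},\qquad a_j=A_j-A_{j-1}>0,\qquad r_j=\sum_lB_{lj}.
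$$

Node $i$ *rounds* a vector $u_i$ at level $\Delta$ to $\hat u_i=(\Delta/\pi_i)\lfloor\pi_iu_i/\Delta\rfloor$. By Section II-B, one FTQAC call gives every node $\sum_i\pi_i\hat u_i$ exactly. The level $\Delta=0$ stands for exact averaging without rounding.

---

**Algorithm 1: Linearized consensus with $K$ local gradients**

**Input:** $K\in\{1,2,3\}$ and levels $\Delta_0,\Delta_1,\dots$

**Initialization (one round):** Node $i$ sets $z=0$ and $w_i=-g_i(0)$. It rounds $g_i(0)$ at level $\Delta_0$ to $\hat g_i$, calls FTQAC, and sets $\lambda_i=\sum_l\pi_l\hat g_l-\hat g_i$.

**Iteration:** For $k=1,2,\dots$, node $i$ does the following.

1) For $j=1,\dots,K$, compute

$$
\begin{aligned}
x_{i,j}&=\frac1{A_j}\Big(A_{j-1}w_i+a_j(z+\lambda_i)-\sum_{l<j}B_{jl}e_{i,l}\Big)-\lambda_i,\\
e_{i,j}&=g_i(x_{i,j})+\lambda_i,\qquad w_i\leftarrow x_{i,j}-g_i(x_{i,j}).
\end{aligned}\tag{4}
$$

2) Round $u_i=\sum_jr_je_{i,j}$ and $v_i=\sum_ja_je_{i,j}$ at level $\Delta_k$. Obtain $U=\sum_l\pi_l\hat u_l$ and $V=\sum_l\pi_l\hat v_l$ from one FTQAC call.

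3) Update

$$
z\leftarrow z-\frac{1-q}2(U+\kappa V),\qquad
\lambda_i\leftarrow\lambda_i-\frac{\hat u_i+\hat v_i}2+\frac{1-q}2U.\tag{5}
$$

**Output:** The common value $z^{[k]}$ of $z$ after iteration $k$.

---

For $K=1$ and $K=3$, the vector $a$ equals $cr$ for some $c\in(0,1)$; see Appendix I. One may then set $\hat v_i=c\hat u_i$ and average a single $n$-vector. The results below cover this variant. For $K=2$, two $n$-vectors are averaged.

**Comparison with Previous Works.** Algorithm 1 has the communication layer of [1], [8], and its local updates are also in closed form. With the best penalty, the bound stated in [1] contracts the distance to the optimum by $(1-1/(2\kappa^2))^{1/2}$, up to an error floor. The objective bound in [8] corresponds to $(1-1/\sqrt\kappa)^{1/2}$. Unlike the inner loop of [16], the steps (4) need not approximate a subproblem solution to any tolerance. Their analysis rests on the matrix inequality in Lemma 1.

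### B. Convergence Analysis

For stacked vectors $y=(y_1,\dots,y_N)$, put

$$
\langle y,y'\rangle_\pi=\sum_i\pi_i\langle y_i,y_i'\rangle,\qquad\bar y=\sum_i\pi_iy_i,\qquad(Hy)_i=y_i-(1-q)\bar y .
$$

The operator $H$ is self-adjoint for this inner product. It equals $q$ on consensus vectors and $1$ on their orthogonal complement. Write $\|y\|_H^2=\langle y,Hy\rangle_\pi$.

Let $g_i^*=g_i(z^*)$ and $w_i^*=z^*-g_i^*$. Define

$$
\Psi_i(x)=h_i(x)-h_i(z^*)-\langle g_i^*,x-z^*\rangle-\tfrac12\|g_i(x)-g_i^*\|^2 ,
$$

which is nonnegative by [18, Theorem 2.1.5]. Let $x_i$ be the most recent query of node $i$, and let $y_i=z+\lambda_i$. Our Lyapunov function is

$$
E=\Psi+\|y-w^*\|_H^2,\qquad\Psi=\sum_i\pi_i\Psi_i(x_i).
$$

The term $\Psi$, and the use of weighted inequalities between consecutive queries, come from the analysis of single-function momentum methods [10], [11], [19].

**Lemma 1.** *For each matrix in (3) and each $\beta\in\{q,1\}$,*

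$$
C_\beta:=\frac{B+B^\top}2-\frac{(\beta r+a)(\beta r+a)^\top}{4\beta}\succeq0 .
$$

*Proof.* See Appendix I. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold, and put $\nu=(n\sum_i1/\pi_i)^{1/2}$. In iteration $k$,*

$$
\sqrt{E^{[k]}}\le\theta\sqrt{E^{[k-1]}}+\sqrt\kappa\,\nu\Delta_k,\qquad
\max\{\|u\|_\pi,\|v\|_\pi\}\le\frac{9\sqrt{E^{[k-1]}}}{1-q}.
$$

*Proof.* See Appendix II. ∎

**Theorem 1 (Global Linear Convergence).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\|z^{[k]}-z^*\|\le\sqrt\kappa\,\theta_K^k\|z^*\|+\kappa\nu\sum_{l=0}^k\theta_K^{k-l}\Delta_l .\tag{6}
$$

*In particular, the following hold for any $\Delta>0$.*

*(i) If $\Delta_k=\Delta\theta_K^k/(k+1)^2$, the error is at most $(\sqrt\kappa\|z^*\|+2\kappa\nu\Delta)\theta_K^k$. Each integer submitted to FTQAC in iteration $k$ has $2\log_2(k+1)+O(1)$ bits.*

*(ii) If $\Delta_k=\Delta\vartheta^k$ with $\theta_K<\vartheta<1$, the error is $O(\vartheta^k)$ and the submitted integers are bounded uniformly in $k$.*

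*(iii) If $\Delta_k=\Delta$, the iterates converge at rate $\theta_K$ to within $\kappa\nu\Delta/(1-\theta_K)$ of $z^*$.*

*The implied constants depend on the instance and the parameters, but not on $k$.*

*Proof.* See Appendix III. ∎

### C. Optimality

**Theorem 2 (Lower Bound).** *Let Assumption 3 hold. Fix $T\ge1$ and $1\le K\le\infty$, and also fix $Q$ if $K=\infty$. For all sufficiently large $n$ and every $T$-round $K$-protocol, there are costs satisfying Assumption 2 for which $z^*\neq0$ and*

$$
\mathbb E\|z-z^*\|\ge\tfrac14\sqrt{1-\theta_K^2}\ \theta_K^T\,\|z^*\| .
$$

*Proof.* See Appendix IV. ∎

Our main result follows.

**Theorem 3 (Minimax Rate).** *Under Assumptions 2 and 3, for all $1\le K\le\infty$ and $T\ge1$,*

$$
\tfrac14\sqrt{1-\theta_K^2}\ \theta_K^T\ \le\ \varepsilon_K(T)\ \le\ \sqrt\kappa\,\theta_K^{T-1}.
$$

*Hence $\lim_{T\to\infty}\varepsilon_K(T)^{1/T}=\theta_K$. A budget of $K$ gradients attains the minimax rate of exact solves if and only if $K\ge3$.*

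*Proof.* The lower bound is Theorem 2. For the upper bound, run Algorithm 1 with $\min\{K,3\}$ gradients and $\Delta_k=0$. After initialization there remain $T-1$ iterations, and (6) applies. ∎

Exact ADMM is often used because it accommodates constraints and regularizers. The three-gradient update does so at the same rate.

**Theorem 4 (Common Regularizer).** *Let Assumption 2 hold. Let $f_0$ be closed, proper, convex and known to all nodes, and let $z^*$ now minimize $f_0+\sum_if_i$. Take $K=3$, start from $s_i=0$ and $w_i=-g_i(0)$, and repeat the following with exact averaging. Set*

$$
z=\operatorname{prox}_{f_0/(\sigma L)}\Big(\frac{1-\sigma}\sigma\,\bar s\Big),\qquad\lambda_i=\frac{s_i-\sigma z}{1+\sigma},
$$

*perform (4), and update $s_i\leftarrow s_i-\frac12(1+\sigma)^2\sum_jr_je_{i,j}$. Then $\|z^{[k]}-z^*\|=O(\theta_3^k)$.*

*Proof.* See Appendix V. ∎

**Remark 1.** As $\kappa\to\infty$, the quantity $\sqrt\kappa\log(1/\theta_K)$ tends to $1$, $\sqrt3$ and $2$ for $K=1$, $K=2$ and $K\ge3$. In the setting of Theorem 3, local work can therefore asymptotically halve the number of rounds, and three gradients obtain the whole saving. Suppose that one average takes as long as $c$ gradient evaluations. In this limit the best fixed budget is $K=1$ for $c<(\sqrt3-1)/2$, $K=3$ for $c>1+2\sqrt3$, and $K=2$ in between.

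## VI. Numerical Illustration

The table gives each worst-case rate $\theta$, followed in parentheses by the asymptotic number of rounds per decimal digit, $\log10/\log(1/\theta)$. The entries are evaluations of the formulas, not simulation results. The DQLCA column uses the gradient descent rate from Section IV-B, which is better than the bound stated in [1].

| $\kappa$ | DQLCA, unquantized | $K=1$ | $K=2$ | $K=3$ or exact solves |
|---|---|---|---|---|
| 16 | 15/17 (18.4) | 3/4 (8.0) | 5/8 (4.9) | 3/5 (4.5) |
| 225 | 112/113 (259) | 14/15 (33.4) | 8/9 (19.5) | 7/8 (17.2) |
| 3136 | 3135/3137 (3610) | 55/56 (128) | 95/98 (74.1) | 55/57 (64.5) |

## VII. Conclusions and Future Directions

We determined the minimax linear rate per averaging round for every local gradient budget, for smooth strongly convex costs in high dimension with no dominant node. The rate improves strictly from one to two to three gradients and is constant thereafter, even with exact solves. The optimal rates are attainable on digraphs with quantized messages and a decreasing quantization level.

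Our results count averaging rounds and do not bound the duration of FTQAC. They also leave open the optimal rate when one node is dominant, and whether $\theta_2$ can be attained by averaging a single vector.

## Appendix I: Proof of Lemma 1

**Case $K=1$.** Here $r=1$ and $a=1-\theta^2=2\sigma-\sigma^2$. Thus $C_q=0$ and $C_1=1-(1+a)^2/4\ge0$.

**Case $K=2$.** Here $r=(2\theta,1)$, $a=(1-\theta)(\theta,1)$ and $q=(1-\theta)^2/(1+2\theta)$. Therefore

$$
r+a=\big(\theta(3-\theta),\,2-\theta\big),\qquad\frac{qr+a}{\sqrt q}=\frac{(3\theta,\,2+\theta)}{\sqrt{1+2\theta}} .
$$

Substitution gives

$$
C_1=\frac{\theta(4-\theta)}4\begin{pmatrix}(1-\theta)^2&-(1-\theta)\\-(1-\theta)&1\end{pmatrix},\qquad
C_q=\frac{\theta(4-\theta)}{4(1+2\theta)}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

Both are positive semidefinite.

**Case $K=3$.** The row sums and the column sums of $B$ both equal $r=(A_1,\,(2+\sigma)A_1,\,1)$. Since $A_0=(1-\sigma)A_1$ and $A_2=(1+\sigma)^2A_1$, we have $a=\sigma r$. Consequently,

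$$
C_q=C_1=C:=\frac{B+B^\top}2-\frac{(1+\sigma)^2}4rr^\top,\qquad\sum_jr_j=\frac{1-\theta^2}\sigma=\frac4{(1+\sigma)^2}.
$$

It follows that the rows of $C$ sum to zero. Its off-diagonal entries are

$$
C_{12}=-\frac{A_1\sigma(1+\sigma)}4,\quad C_{13}=-\frac{A_1(3-\sigma^2)}4,\quad C_{23}=-\frac{A_1\sigma(7+6\sigma+\sigma^2)}4 .
$$

All three are negative, so $x^\top Cx=\sum_{j<l}(-C_{jl})(x_j-x_l)^2\ge0$. ∎

## Appendix II: Proof of Lemma 2

**Local steps.** Write $W_i(x)=x-g_i(x)$. By [18, Theorem 2.1.5], the convex $1$-smooth function $h_i$ satisfies

$$
h_i(x')\ge h_i(x)+\langle g_i(x),x'-x\rangle+\tfrac12\|g_i(x')-g_i(x)\|^2 .
$$

Expanding the squares shows that this is equivalent to

$$
\Psi_i(x)-\Psi_i(x')\le\langle g_i(x)-g_i^*,\,W_i(x)-W_i(x')\rangle.\tag{7}
$$

Let $x_{i,0}$ be the last query before the current iteration, and put $w_{i,j}=W_i(x_{i,j})$. Equation (4) gives

$$
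A_jw_{i,j}-A_{j-1}w_{i,j-1}=a_jy_i-\sum_{l\le j}B_{jl}e_{i,l}.
$$

Set $\tilde y=y-w^*$ and $\tilde\lambda=\lambda+g^*$. Apply (7) at $x=x_{i,j}$ twice: with $x'=x_{i,j-1}$ and weight $A_{j-1}$, and with $x'=z^*$ and weight $a_j$. The sum is

$$
A_j\Psi_i(x_{i,j})-A_{j-1}\Psi_i(x_{i,j-1})\le\Big\langle e_{i,j}-\tilde\lambda_i,\ a_j\tilde y_i-\sum_{l}B_{jl}e_{i,l}\Big\rangle .
$$

Now sum over $j$, and over $i$ with weights $\pi_i$. Let $e_j$ be the stack of the $e_{i,j}$, and let $S=\sum_{j,l}B_{jl}\langle e_j,e_l\rangle_\pi$. With $+$ marking values after the iteration, we obtain

$$
\Psi^+-\theta^2\Psi\le\langle v,\tilde y\rangle_\pi+\langle u,\tilde\lambda\rangle_\pi-(1-\theta^2)\langle\tilde\lambda,\tilde y\rangle_\pi-S.\tag{8}
$$

This holds for arbitrary $z$ and $\lambda$.

**Communication step.** The relation $(1-q)\bar\lambda=qz$ holds initially and is preserved by (5). It is equivalent to $\lambda=Hy$. The optimality condition $\sum_i\nabla f_i(z^*)=0$ reads

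$$
qz^*+(1-q)\bar g^*=0,\qquad\text{or equivalently}\qquad q\bar w^*+\bar g^*=0.\tag{9}
$$

It gives $g^*=-Hw^*$, so $\tilde\lambda=H\tilde y$. Since $(H^{-1}v)_i=v_i+(\kappa-1)\bar v$, update (5) also gives

$$
y^+=y-\tfrac12(\hat u+H^{-1}\hat v).
$$

Put $d=\frac12(u+H^{-1}v)$. Then

$$
\|\tilde y-d\|_H^2=\|\tilde y\|_H^2-\langle u,\tilde\lambda\rangle_\pi-\langle v,\tilde y\rangle_\pi+\|d\|_H^2 .
$$

Adding (8) yields

$$
\Psi^++\|\tilde y-d\|_H^2\le\theta^2E-S+\|d\|_H^2.\tag{10}
$$

Both $S$ and $\|d\|_H^2$ split over the two eigenspaces of $H$. On the eigenspace with eigenvalue $\beta$, their difference is the quadratic form of $C_\beta$, evaluated on the projections of $e_1,\dots,e_K$. Lemma 1 gives $\|d\|_H^2\le S$, so the left side of (10) is at most $\theta^2E$.

**Rounding.** Each coordinate of $\hat u_i-u_i$ and $\hat v_i-v_i$ has magnitude at most $\Delta_k/\pi_i$. Both stacked errors thus have $\pi$-norm at most $\nu\Delta_k$. They change $y^+$ by at most $\frac12(1+\sqrt\kappa)\nu\Delta_k$ in the $H$-norm. The triangle inequality proves the first claim.

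**Message size.** We have $\|d\|_H\le\|\tilde y\|_H+\|\tilde y-d\|_H\le2\sqrt E$. The left side of (10) is nonnegative, so $S\le5E$. Apply Lemma 1 to the unprojected $e_j$, once for each $\beta$. This shows that $\|u+v\|_\pi$ and $\|qu+v\|_\pi$ are at most $\sqrt{20E}$. Solving for $u$ and $v$ proves the second claim. ∎

## Appendix III: Proof of Theorem 1

The relations in Appendix II give $z=(1-q)\bar y$ and $z^*=(1-q)\bar w^*$. Hence

$$
\|z-z^*\|\le(1-q)\sqrt{\kappa E}.\tag{11}
$$

First consider initialization without rounding, and let $\delta_i=g_i(0)-g_i^*$. The weighted mean of $y-w^*$ is $-z^*/(1-q)$, and its remaining component is $(\bar\delta-\delta_i)_i$. By (7) and $\|\delta_i\|\le\|z^*\|$,

$$
\Psi_i(0)+\|\delta_i\|^2\le\langle\delta_i,-z^*\rangle\le\|z^*\|^2 .
$$

Therefore $E^{[0]}\le\big(1+q/(1-q)^2\big)\|z^*\|^2\le\|z^*\|^2/(1-q)^2$. Rounding adds at most $\nu\Delta_0$ to $\sqrt{E^{[0]}}$. Iterating Lemma 2 and using (11) proves (6). The error bounds in (i)–(iii) follow by summing the series.

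The same recursion gives $\sqrt{E^{[k]}}=O(\theta^k)$ in case (i) and $O(\vartheta^k)$ in case (ii). In iteration $k$, every submitted integer has magnitude at most

$$
3N\big(1+\max\{\|u\|_\pi,\|v\|_\pi\}/\Delta_k\big).
$$

By Lemma 2, this is $O((k+1)^2)$ in case (i) and $O(1)$ in case (ii). ∎

## Appendix IV: Proof of Theorem 2

We build costs whose minimizer decays by $\theta=\theta_K$ from one block of hidden directions to the next, and for which each round reveals at most one block. The construction for $K\le2$ is inspired by [12], and that for $K\ge3$ adapts [14]. Hiding directions by a random rotation is a standard technique; see [20].

### Step 1: Hidden directions

By Assumption 3, the $\pi_i$ are the side lengths of a closed, possibly degenerate, planar polygon. Hence there are angles $\alpha_i$ with $\sum_i\pi_i(\cos\alpha_i,\sin\alpha_i)=0$.

Let $M=T+1$. Draw a uniformly random orthonormal family $(\xi_\ell,\xi_\ell',\xi_\ell'')_{\ell\le M}$ in $\mathbb R^n$, and call its $\ell$-th triple *block $\ell$*. For $K=1$, put $J=M$ and $b^i_\ell=\xi_\ell$. For $K\ge2$, put $J=2M$ and

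$$
\zeta_\ell^i=\xi'_\ell\cos\alpha_i+\xi_\ell''\sin\alpha_i,\qquad 
b^i_{2\ell-1}=\frac{\xi_\ell+\zeta^i_\ell}{\sqrt2},\qquad b^i_{2\ell}=\frac{\xi_\ell-\zeta^i_\ell}{\sqrt2}.
$$

For each $i$, the vectors $b^i_1,\dots,b^i_J$ are orthonormal. For $K\ge2$,

$$
b^i_{2\ell-1}+b^i_{2\ell}=\sqrt2\,\xi_\ell,\qquad\sum_i\pi_ib^i_{2\ell-1}=\sum_i\pi_ib^i_{2\ell}=\frac{\xi_\ell}{\sqrt2}.\tag{12}
$$

We omit the node index when only one node is under discussion.

### Step 2: Costs and truncations

Steps 3 and 4 define convex piecewise affine functions $\chi_i$ of the coordinates $\langle b^i_j,w\rangle$. Given these, set

$$
\phi_i(w)=\max\{\chi_i(w),\|w\|^2-\Gamma\},\qquad h_i(x)=\min_w\{\phi_i(w)+\tfrac12\|x-w\|^2\},
$$

and $f_i=\frac{\mu_i}2\|\cdot\|^2+(L_i-\mu_i)h_i$. The Moreau envelope $h_i$ is convex and $1$-smooth, so Assumption 2 holds. Moreover, $\nabla h_i(x)=g$ if and only if $g\in\partial\phi_i(x-g)$.

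We will exhibit $g_i^*\in\partial\chi_i(w_i^*)$ such that $w_i^*+g_i^*=z^*$ is independent of $i$ and (9) holds. Choose $\Gamma$ so that $\|w_i^*\|^2-\Gamma<\chi_i(w_i^*)$. Then $z^*$ solves (1).

Consider a query $(p,\tau)$, and put

$$
p'=\frac p{1+\tau\mu_i},\qquad\varsigma=\frac{1+\tau L_i}{1+\tau\mu_i}\in[1,L_i/\mu_i].
$$

For a gradient query, $p'=p$ and $\varsigma=1$. With $g=\nabla h_i(x)$ and $w=x-g$, the equation $x+\tau\nabla f_i(x)=p$ becomes $w+\varsigma g=p'$. The entire answer is therefore determined by $w=\operatorname{prox}_{\varsigma\phi}(p')$ and $\phi(w)$.

A *truncation* is a finite convex function $\chi^\circ\le\chi$. Define $\phi^\circ$ and $w^\circ$ from it in the same way. If $\phi(w^\circ)=\phi^\circ(w^\circ)$, then $w^\circ$ also solves the original proximal problem, and the two answers agree. This happens in either of two situations.

(a) $\chi(w^\circ)=\chi^\circ(w^\circ)$.

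(b) $\|p'\|>R$, for a sufficiently large constant $R$. Indeed, $\chi$ grows at most linearly, so the quadratic branch dominates at $p'/(1+2\varsigma)$. That point then solves both proximal problems.

The subdifferential rule for a maximum also gives

$$
w^\circ=\frac{p'-\varsigma\,\omega\,d}{1+2\varsigma(1-\omega)}\quad\text{for some }\omega\in[0,1],\ d\in\partial\chi^\circ(w^\circ).\tag{13}
$$

The constants $\Gamma$ and $R$, and the constant $\delta$ chosen below, do not depend on $n$ or on the random family.

### Step 3: The cases $K=1$ and $K=2$

Define a positive decreasing sequence $(o_j)_{j\ge1}$ by

$$
o_j=\theta^{j-1}\quad(K=1),\qquad o_{2\ell-1}=(2+\theta)\theta^{\ell-1},\ \ o_{2\ell}=3\theta^\ell\quad(K=2).
$$

Put $m_j=o_j-o_{j+1}>0$, $\gamma_j=m_j-m_{j+1}$ and $\eta=m_{J+1}o_{J+1}/J$. Define

$$
G_j=\sum_{l<j}\gamma_lb_l+m_jb_j\quad(j\le J),\qquad G_{J+1}=\sum_{l\le J}\gamma_lb_l,
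$$

$$
P_j(w)=\langle G_j,w\rangle+\sum_{l=j}^J(m_lm_{l+1}+\eta),\qquad\chi=\max_{j\le J+1}P_j .
$$

*The minimizer.* Take $w^*=-\sum_{j\le J}o_jb_j$ and $g^*=G_{J+1}$. For $j<J$ we have $G_j-G_{j+1}=m_{j+1}(b_j-b_{j+1})$, so $P_j(w^*)-P_{j+1}(w^*)=\eta$. Also $G_J-G_{J+1}=m_{J+1}b_J$, so

$$
P_J(w^*)-P_{J+1}(w^*)=\eta-m_{J+1}o_{J+1}=(1-J)\eta .
$$

Thus $P_{J+1}$ attains the maximum at $w^*$, and $g^*\in\partial\chi(w^*)$.

For $K=1$, equation (2) gives $\gamma_j=qo_j$. Hence (9) holds, with $z^*=-(1-q)\sum_\ell\theta^{\ell-1}\xi_\ell$.

For $K=2$, we have $\gamma_1=(1-\theta)(2-\theta)$ and $\gamma_2=-\theta(1-\theta)$. Using (2),

$$
o_1-\gamma_1=o_2-\gamma_2=\theta(4-\theta),\qquad\gamma_1+\gamma_2=2(1-\theta)^2=q(o_1+o_2).
$$

Block $\ell$ satisfies the same identities scaled by $\theta^{\ell-1}$. By (12), the first identity shows that $w_i^*+g_i^*=-\sqrt2(4-\theta)\sum_\ell\theta^\ell\xi_\ell$ for every $i$. The second gives (9).

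*One direction per query.* For $k\le J$, the truncation $\chi^{(k)}=\max_{j\le k}P_j$ depends only on $b_1,\dots,b_k$. We claim that, for a small enough $\delta>0$, it answers a gradient query $p$ correctly whenever

$$
|\langle p,b_j\rangle|\le\delta\quad\text{for all }j\ge k.\tag{14}
$$

Let $j>k$. The vector $G_j-G_k$ is $-m_{k+1}b_k$ plus a combination of $b_{k+1},\dots,b_J$. We can therefore choose one $\delta$ for which (14) implies $|\langle G_j-G_k,p\rangle|\le\eta$, for all pairs $k<j$.

In (13), $d$ is a convex combination of $G_1,\dots,G_k$. Of these, only $G_k$ has a component in the span of $b_k,\dots,b_J$, and that component is $m_kb_k$. Hence

$$
\langle G_j-G_k,w^\circ\rangle\le\eta+m_km_{k+1}.
$$

The constant term of $P_k$ exceeds that of $P_j$ by at least this amount. Thus $P_j(w^\circ)\le P_k(w^\circ)$ for all $j>k$, and (a) applies.

### Step 4: The case $3\le K\le\infty$

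Put $c_\ell=(1-\theta)(\theta^\ell-\theta^M)/(2\theta)$ for $0\le\ell\le M$, and put $\eta=(1-\theta)\theta^{M-1}$. Define

$$
\chi(w)=-c_0\langle b_1,w\rangle+\sum_{\ell=1}^{M-1}c_\ell\big(\langle b_{2\ell}-b_{2\ell+1},w\rangle-\eta\big)_+ .
$$

*The minimizer.* Take

$$
z^*=\sqrt2\sum_{\ell=1}^M\theta^{\ell-1}\xi_\ell,\qquad g^*=\sum_{\ell=1}^M(c_\ell b_{2\ell}-c_{\ell-1}b_{2\ell-1}),\qquad w^*=z^*-g^* .
$$

For $\ell<M$ we have $\langle b_{2\ell}-b_{2\ell+1},w^*\rangle=\theta^{\ell-1}-\theta^\ell-2c_\ell=\eta$. Every hinge is at its kink and $c_M=0$, so $g^*\in\partial\chi(w^*)$. By (12) and (2),

$$
\bar g^*=-\frac{(1-\theta)^2}{4\theta}z^*=-\frac q{1-q}z^* ,
$$

which is (9).

*One block per round.* The truncation for round $t$ keeps the linear term and the hinges with $\ell<t$. It depends only on $b_1,\dots,b_{2t-1}$. Let $\delta=\eta/2$, and suppose that a query satisfies

$$
|\langle p',b_j\rangle|\le\delta\quad\text{for all }j\ge2t.\tag{15}
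$$

By (13), the same bounds hold for $w^\circ$. All omitted hinges therefore vanish at $w^\circ$, and (a) applies for every $\tau\ge0$.

### Step 5: Arbitrary protocols

Define a surrogate run of the protocol with the same random seed. For $K\le2$, answer the $j$-th query of each node in round $t$ using $\chi^{(k)}$, where $k=K(t-1)+j$. For $K\ge3$, use the round-$t$ truncation from Step 4. All surrogate answers through round $t$ depend only on the seed and blocks $1,\dots,t$.

Consider a query of node $i$ in round $t$ of this run. If $K\le2$ and it is the node's first query of the round, it is determined by the seed and the earlier blocks. In every other case it is determined by these together with $b^i_{2t-1}$.

Condition on this information. By rotational invariance, each $b^i_j$ appearing in the relevant condition (14) or (15) is uniform on the unit sphere of a subspace of dimension at least $n-3M$. Chebyshev's inequality gives

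$$
\mathbb P\big(\|p'\|\le R,\ |\langle p',b_j^i\rangle|>\delta\big)\le\frac{R^2}{\delta^2(n-3M)} .
$$

The numbers of queries and directions are bounded independently of $n$. For large $n$, a union bound shows that, with probability at least $3/4$, every surrogate query satisfies (b) or the relevant condition (14), (15). On this event the true and surrogate runs coincide, by induction over the queries.

In all cases, $z^*=c\sum_{\ell\le M}\theta^{\ell-1}\xi_\ell$ for a constant $c\ne0$. The surrogate output $z$ depends only on the seed and blocks $1,\dots,T$, so it is unchanged when $\xi_M$ is replaced by $-\xi_M$. Hence $c\langle z,\xi_M\rangle\le0$ with probability at least $1/2$. With probability at least $1/4$, the true output therefore satisfies

$$
\|z-z^*\|\ge|c|\,\theta^T\ge\sqrt{1-\theta^2}\ \theta^T\|z^*\| .
$$

The claimed bound thus holds on average over the random family, and so it holds for some fixed family. ∎

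## Appendix V: Proof of Theorem 4

Define $g^*$, $w^*$ and $\Psi$ using the new minimizer. Inequality (8) remains valid. Put $s^*=\sigma w^*-g^*$ and $\tilde s=s-s^*=\sigma\tilde y+\tilde\lambda$.

The definition of $z$ gives

$$
L\big((1-q)\bar\lambda-qz\big)=L\big((1-\sigma)\bar s-\sigma z\big)\in\partial f_0(z).
$$

Optimality gives $-L\big((1-q)\bar g^*+qz^*\big)\in\partial f_0(z^*)$, so the input $s^*$ produces $z^*$. Since $\tilde y_i-\tilde\lambda_i=z-z^*$, monotonicity of $\partial f_0$ yields

$$
\begin{aligned}
(1+\sigma)^2\langle\tilde y,\tilde\lambda\rangle_\pi-\|\tilde s\|_\pi^2
&=\langle\tilde\lambda-q\tilde y,\ \tilde y-\tilde\lambda\rangle_\pi\\
&=\big\langle(1-q)(\bar\lambda+\bar g^*)-q(z-z^*),\ z-z^*\big\rangle\ge0 .
\end{aligned}
$$

By Appendix I, $v=\sigma u$ and $S\ge\frac14(1+\sigma)^2\|u\|_\pi^2$. Substitute these facts into (8), and expand $\tilde s^+=\tilde s-\frac12(1+\sigma)^2u$. This gives

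$$
\Psi^++\frac{\|\tilde s^+\|_\pi^2}{(1+\sigma)^2}\le\theta_3^2\Big(\Psi+\frac{\|\tilde s\|_\pi^2}{(1+\sigma)^2}\Big).
$$

Finally, the proximal map is nonexpansive, so $\|z-z^*\|\le\frac{1-\sigma}\sigma\|\tilde s\|_\pi=O(\theta_3^k)$. ∎
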